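# The Unbiased Targets of Maximum Likelihood in Markov Reward Processes and their Relation to LSTD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood (ML) estimates of the transition probabilities of a cyclic Markov Reward Process (MRP) are biased. Nevertheless, some nonlinear functions of them are unbiased. We ask which functions have this property, and we determine all of them, for every transition graph and without regularity assumptions. The ML estimate of $f$ is unbiased for all positive numbers of paths started in the different states if and only if $f\cdot\det(\mathbf I-\mathbf P)$ is the expectation of a function of certain random rankings of the edges. These functions form a space of explicit finite dimension. Its bounded members are the expectations over a random spanning forest. For a fixed starting distribution we prove a dichotomy: a smooth function either belongs to this space or has a bias of order $1/n$ at some parameter. As an application we characterize the discounted MRPs for which Least-Squares Temporal Difference learning (LSTD) is the optimal unbiased value estimator.

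**Keywords:** Maximum Likelihood Estimator · Optimal Unbiased Estimator · Complete Statistics · Random Rankings

## 1 Introduction

Model based reinforcement learning estimates a quantity by fitting an MRP and evaluating the quantity in the fitted model. For the value function this procedure is tabular LSTD (Bradtke and Barto, 1996). The transition counts are a complete sufficient statistic, so the procedure yields the *Minimum Variance Unbiased estimator (MVU)* whenever it is unbiased.

Most analyses of such estimates are approximate or asymptotic. Mannor et al. (2007) approximate the bias and variance of the value estimate for fixed numbers of visits. Cheikhi and Russo (2023) compute its asymptotic advantage over Monte Carlo estimation. Gavrilopoulos et al. (2026) develop expansions for general functions of the ML estimate of an irreducible chain.

The closest works are those of Singh and Sutton (1996) and Grünewälder and Obermayer (2009). The former found a case in which the undiscounted ML value estimate is a Monte Carlo average. The latter showed that it is unbiased for acyclic MRPs, and for undiscounted MRPs under their Full Information Criterion. They also pointed out a curious cancellation. For a state with a loop of probability $p$, ML underestimates $p$ and yet estimates $p/(1-p)$ without bias. Discounting destroys the cancellation.

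We turn this observation into a question about the estimated quantity: *which functions of an MRP does ML estimate without bias?* For a fixed number of coin tosses the answer is classical. The expectation is then the Bernstein operator, which fixes only affine functions (see Kelisky and Rivlin, 1967). For a single loop it is, up to a factor $1-p$, the operator of Meyer-König and Zeller in the form of Cheney and Sharma (1964). We know of no earlier answer for general MRPs.

Our main contribution is a complete classification (Theorem 1, Sec. 3.2). It assumes only that the expectations exist. We then study a fixed starting distribution (Theorem 2, Sec. 3.3) and decide when discounted LSTD equals the MVU (Corollary 3, Sec. 3.4). Section 3.5 collects the findings in a table. Appendix A lists the notation, Appendix B contains the proofs, and Appendix C gives a counterexample.

## 2 Estimation in Markov Reward Processes

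### 2.1 Markov Reward Processes

We fix a finite directed graph with non-terminal states $\mathbb S$ and some terminal states. A terminal state is reachable from every state. An edge $e\in E$ leads from $e^-\in\mathbb S$ to $e^+$ and carries a reward $r_e$. Loops and parallel edges are allowed, so random rewards with finitely many values are covered. The edges leaving $x$ form the set $E_x$.

A parameter $p$ consists of one probability vector on each $E_x$, called the *row* of $x$. The parameters form a product of simplices $\Delta$, and $p$ is *interior* if all $p_e>0$. Let $\mathbf P$ be the transition matrix restricted to $\mathbb S$ and let
$$D(p)=\det(\mathbf I-\mathbf P).$$
A function is *row-affine* if it is affine in each row while the other rows are fixed. A *forest* $\tau$ is a choice of one edge $\tau_x\in E_x$ per state that contains no cycle. We identify it with a vertex of $\Delta$. The matrix-tree theorem states that
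$$D(p)=\sum_{\tau}p^\tau,\qquad p^\tau:=\prod_x p_{\tau_x}.\tag{1}$$
The parameter set is $\Theta=\{p\in\Delta: D(p)>0\}$. These are the parameters under which the process terminates almost surely from every state.

### 2.2 Designs, Targets and Bias

A *design* is a nonzero vector $m\in\mathbb N_0^{\mathbb S}$. We observe $m_x$ independent paths from each state $x$ until termination, and we call $x$ a starting state if $m_x\ge1$. An unknown starting distribution is modeled as the row of an extra state in which all paths begin.

Let $\mu_e$ count the observed uses of $e$ and let $K_x=\sum_{e\in E_x}\mu_e$. The ML estimate is $\bar p_e=\mu_e/K_x$ for $e\in E_x$. Unvisited states receive uniform rows, so that $\bar p\in\Theta$.

A *target* is any function $f:\Theta\to\mathbb R$. We say that ML is *unbiased for $f$ under $m$* if $f(\bar p)$ is integrable and
$$\mathbb E_p[f(\bar p)]=f(p)\qquad\text{for all }p\in\Theta .$$
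The counts are sufficient and complete (Lemmas 1 and 2). By the Lehmann-Scheffé theorem, $f(\bar p)$ is then the optimal unbiased estimator for every convex loss.

The design $m$ *identifies* $f$ if $f(p)=f(p')$ whenever $p,p'\in\Theta$ agree on the rows that are reachable under $p$ from the starting states. Without this property no unbiased estimator exists. A design with all $m_x\geq1$ identifies every target.

**Definition 1 (Exact Target).** A target is *exact* if ML is unbiased for it under every design that identifies it.

## 3 Unbiased Targets: Theory

We begin with an overview.

*The denominator.* The law of the counts resembles a product of multinomial laws, but it carries the extra factor $D(\bar p)$. Unbiasedness is therefore a property of $fD$ rather than of $f$.

*The numerator.* By analogy with coin tossing one might expect that $fD$ must be row-affine. This is correct unless some edge forces the process to come back. Such edges produce further exact targets.

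### 3.1 Return Edges and Records

Consider one state with an exit of probability $p_0$ and two loops of probabilities $p_1,p_2$. The expected number of uses of loop $i$ is $v_i=p_i/p_0$, and its ML estimate from $n$ paths is $\mu_i/n$. The target $v_1v_2$ is overestimated by the factor $1+1/n$. In contrast, take
$$f=\frac{v_1v_2}{1+v_2},\qquad f(\bar p)=\frac{\mu_1}{n+\mu_2}\cdot\frac{\mu_2}{n}.\tag{2}$$
Given $\mu_2$, the count $\mu_1$ is a sum of $n+\mu_2$ geometric variables with mean $v_1/(1+v_2)$. Hence $f$ is exact. Its numerator $fD=p_1p_2/(1-p_1)$ is not affine. It is the probability that, in independent draws from the row, loop 1 appears first, then loop 2, and then the exit. The next definition generalizes this event.

**Definition 2 (Records).** An edge $e\in E_x$ is a *return edge* if every path from $e^+$ to a terminal state contains $x$. Otherwise it is an *escape edge*. A *record* at $x$ is a sequence $\rho=(e_1,\dots,e_l)$, $l\ge1$, of distinct edges of $E_x$ in which $e_l$ is an escape edge and all other edges are return edges. Its probability is
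$$q_\rho(p)=\prod_{i=1}^{l}\frac{p_{e_i}}{1-p_{e_1}-\dots-p_{e_{i-1}}}.$$

Thus $q$ is the law obtained by drawing from the row without replacement until an escape edge appears. It is a truncated form of the ranking model of Luce (1959) and Plackett (1975). Forests consist of escape edges. By (1), every row of a parameter in $\Theta$ therefore gives positive mass to the escape edges, and $q_\rho$ is continuous on $\Theta$.

### 3.2 Classification of the Exact Targets

**Theorem 1 (App. B.2, B.3).** *For any target $f$ the following are equivalent.*

*(a) There is a $t_0$ such that ML is unbiased for $f$ under all designs with $\min_x m_x\ge t_0$.*

*(b) The target $f$ is exact.*

*(c) There are real coefficients $c(\rho)$, indexed by the choices $\rho=(\rho_x)_{x\in\mathbb S}$ of one record per state, such that*
$$f(p)=\frac1{\det(\mathbf I-\mathbf P)}\sum_{\rho}c(\rho)\prod_{x\in\mathbb S}q_{\rho_x}(p).\tag{3}$$

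*The coefficients are unique. If $x$ has $a_x$ escape edges and $b_x$ return edges, the exact targets form a space of dimension*
$$\prod_{x\in\mathbb S}\Bigl(a_x\sum_{j=0}^{b_x}\frac{b_x!}{j!}\Bigr).$$

For the single loop the dimension is two, and the exact targets are the affine functions of $p/(1-p)$. The cancellation noticed by Grünewälder and Obermayer is thus the only one in that MRP. With two loops the dimension is five. A basis consists of $1,v_1,v_2$, the target (2), and its mirror image with the loops exchanged.

**Interpretation.** Deleting the first transition of a path moves its starting point, and so it turns one design into another. An estimator that is unbiased under all designs must be invariant on average under such deletions. A record has this invariance. If we read a record from a shuffled list that contains at least two escape edges, the final entry of the list is never needed. Theorem 1 says that records account for every invariant.

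#### 3.2.1 MRPs without Return Edges

The parameter $p_e$ is the sum of $q_\rho$ over the records that begin with $e$. Without return edges each record is a single edge. This gives the following corollary.

**Corollary 1.** *If $fD$ is row-affine, then $f$ is exact. If the graph has no return edges, the converse holds.*

For acyclic MRPs $D=1$, and the exact targets are the row-affine functions. In every MRP, Jacobi's identity for complementary minors shows that all minors of $(\mathbf I-\mathbf P)^{-1}$ are exact, including the determinant. The same holds for the undiscounted value by Cramer's rule.

#### 3.2.2 Bounded Targets

By (1), the weights $p^\tau/D(p)$ define a random forest.

**Corollary 2 (App. B.3).** *A bounded target is exact if and only if*
$$f(p)=\sum_\tau f(\tau)\,\frac{p^\tau}{D(p)}\qquad\text{for all }p\in\Theta.$$

The branch of this forest that starts in $s$ has the law of the loop erasure of a path from $s$ (Wilson, 1996). So the mean of a bounded function of a path from $s$ is exact if and only if, for every $p$, erasing the loops leaves that mean unchanged. This applies, for instance, to tail probabilities of the return.

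### 3.3 A Fixed Starting Distribution

Condition (a) varies the starting states. Often one can only repeat a given design $m$, which leads to the designs $nm$. For targets with a smooth numerator this produces no additional cancellations.

Let $\nu_x(p)$ be the expected number of visits of $x$ under $m$, and define
$$\mathcal L_x=\sum_{e,e'\in E_x}p_e(\delta_{ee'}-p_{e'})\,\partial_e\partial_{e'}.$$

**Theorem 2 (App. B.4).** *Let every state be reachable in the graph from a starting state of $m$. Let $fD$ extend to a $C^2$ function $g$ on a neighborhood of $\Delta$. Under the design $nm$, at every interior $p$,*
$$\mathbb E_p[f(\bar p)]-f(p)=\frac{\beta(p)}n+o\Bigl(\frac1n\Bigr),\qquad \beta=\frac1{2D}\sum_{x}\frac{\mathcal L_xg}{\nu_x}.\tag{4}$$
*The same expansion holds conditionally on $\{K_s\ge1\}$, for any state $s$. The coefficient $\beta$ vanishes at all interior $p$ if and only if $g$ is row-affine.*

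Consequently, a smooth target whose bias is everywhere $o(1/n)$ along one such sequence of designs is exact.

### 3.4 Least-Squares Temporal Difference Learning

Let $0<\gamma<1$ and let $V_s(p)$ be the discounted value of $s$. The LSTD estimate is $V_s(\bar p)$. Following Grünewälder and Obermayer (2009), we measure its bias conditionally on $\{K_s\ge1\}$.

For a single loop with reward 1 we have $V=p/(1-\gamma p)$, and (4) gives
$$\beta=-\frac{(1-\gamma)\,p\,(1-p)}{(1-\gamma p)^3}.$$
A term of this order is absent only in a degenerate situation.

**Criterion 1 (Constant Return).** A state $s$ satisfies the criterion if the following holds for every state $z$ that lies on a cycle and is reachable from $s$, including $z=s$: all terminating paths from $z$ have the same discounted return.

**Corollary 3 (App. B.5).** *Let $0<\gamma<1$. If $s$ satisfies Criterion 1, then LSTD is conditionally unbiased for $V_s$ under every design and equals the MVU. Otherwise, for $m$ as in Theorem 2, its conditional bias under $nm$ is $\beta(p)/n+o(1/n)$ with $\beta(p)\neq0$ for almost every $p$.*

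The acyclic theorem of Grünewälder and Obermayer therefore extends only to cycles after which the return is already determined. The corollary also limits the exponential decay of the bias that they describe. Outside Criterion 1 it does not hold for discounted LSTD.

### 3.5 Summary of Theory Results

| Targets | Exact if and only if | Reference |
|---|---|---|
| Arbitrary | $fD$ is an expectation over records | Th. 1 |
| Arbitrary, graph without return edges | $fD$ is row-affine | Cor. 1 |
| Bounded | $f$ is an expectation over the random forest | Cor. 2 |
| $fD$ of class $C^2$ near $\Delta$ | $fD$ is row-affine | Th. 2, Cor. 1 |
| Discounted value | Criterion 1 holds | App. B.5 |

## 4 Summary

We determined the functions of an MRP for which ML is unbiased however the starts are allocated. Although the targets were arbitrary, the solutions are rational functions and form a finite-dimensional space. This space depends on the graph only through $\det(\mathbf I-\mathbf P)$ and the division of the edges into return and escape edges. Discounted values belong to it only in degenerate cases beyond the acyclic one.

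### 4.1 Discussion

*What does the classification offer in practice?* For a target of the form (3), evaluating the fitted model gives the MVU. No average over rearranged paths is needed. For every other target there are arbitrarily large designs under which the fitted model fails to give an unbiased estimate.

*What remains open?* If the starting states are fixed and $fD$ is not smooth, there can be unbiased targets that are not exact (Appendix C). We have not classified these.

## A Notation

| Symbol | Meaning |
|---|---|
| $E_x$, $e^-$, $e^+$ | Edges leaving $x$; tail and head of $e$ |
| $\Delta$, $\Theta$ | All parameters; terminating parameters |
| $D$, $g$ | $\det(\mathbf I-\mathbf P)$; the numerator $fD$ |
| $\mu$, $K$ | Edge counts; visit counts |
| $p^\mu$, $M(\mu)$ | $\prod_ep_e^{\mu_e}$; $\prod_xK_x!/\prod_e\mu_e!$ |
| $\delta_x$, $\delta_e$ | Unit vectors, with $\delta_x=0$ for terminal $x$ |
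| $\tau$, $\rho$ | Forest; record or tuple of records |

## B Proofs

### B.1 The Distribution of the Counts

For $m\in\mathbb N_0^{\mathbb S}$, a *flow* is a vector $\mu\in\mathbb N_0^E$ with
$$K_x=m_x+\sum_{e:\,e^+=x}\mu_e\qquad(x\in\mathbb S).\tag{5}$$
Let $\mathcal F(m)$ be the set of flows. A *table* $w$ for $m$ consists of one finite word $w_x$ over $E_x$ per state, such that the letter counts form a flow. There are $M(\mu)$ tables with counts $\mu$, and for each we write $p^w=p^\mu$.

Call an edge *used* if $\mu_e>0$. Let $A\subseteq\mathbb S$ be the set of states reachable from the starting states along used edges. Summing (5) over a set of states gives two facts.

- Every state of $A$ reaches a terminal state along used edges. Indeed, no used edge leaves the set of states that do not. So this set has no starts, and no used edge enters it.
- No used edge leaves $\mathbb S\setminus A$, because this set has no starts and no used edge enters it.

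We call $\mu$ *observable* if $K_x=0$ outside $A$. Otherwise the states outside $A$ with $K_x>0$ form a nonempty set that no used edge leaves.

The following is the formula of Whittle (1955) for several starts. We include the usual argument, which goes back to van Aardenne-Ehrenfest and de Bruijn (1951).

**Lemma 1.** *Under a design $m$ the counts form an observable flow, and an observable flow $\mu$ has probability $M(\mu)\det(\mathbf I-\bar{\mathbf P}_A)\,p^\mu$. Here $\bar{\mathbf P}_A$ is the estimated matrix restricted to $A$.*

*Proof.* Order the paths and list the successive exits from each state. This maps samples injectively to tables with observable counts. The last letters contain no cycle, since the times of the last exits increase along them.

Conversely, run the paths according to a given table. By (5) no path runs out of letters, and the unread letters form a flow for $m=0$. If this flow is nonzero, every unread letter points to a state with an unread letter. The last letters then contain a cycle.

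So the samples correspond to the tables whose last letters contain no cycle. In a uniform table with counts $\mu$ the last letters are independent, with laws given by the rows of $\bar p$. Now apply (1) on $A$. ∎

**Lemma 2.** *Let $\sum_{\mu\in\mathcal F(m)}\alpha_\mu p^\mu$ converge absolutely on $\Theta$. Then it defines an analytic function on a neighborhood of $\Theta$ in $\mathbb R^E$. If it vanishes on $\Theta$, all $\alpha_\mu$ vanish.*

*Proof.* Let $\lambda$ be a vector of positive edge weights whose matrix on $\mathbb S$ has spectral radius below one. Let $h(x)\in(0,\infty)$ be the total weight of the terminating paths from $x$, with $h=1$ on terminal states. Then $p'_e=\lambda_eh(e^+)/h(e^-)$ is an interior parameter. By (5),
$$\lambda^\mu=(p')^\mu\prod_xh(x)^{m_x}\qquad\text{for all }\mu\in\mathcal F(m).$$
So the series converges absolutely at $\lambda$, and it vanishes there if it vanishes on $\Theta$. For the first claim take $\lambda_e=p_e+\eta$ with $p\in\Theta$ and small $\eta>0$. For the second claim take all small positive $\lambda$. ∎

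We also need a tail estimate. Under the design $nm$, the vector $\mu/n$ is an average of $n$ iid vectors with exponential tails. For fixed $p$ and $\eta>0$, the event $B_n$ that it deviates from its mean by more than $\eta$ has exponentially small probability. By (1), $1/D(\bar p)\le C\prod_x(1+K_x)$, and this bound has a second moment that is polynomial in $n$. The Cauchy-Schwarz inequality gives
$$\mathbb E_p\bigl[|f(\bar p)|;B_n\bigr]\to0\ \text{ exponentially fast, whenever $fD$ is bounded.}\tag{6}$$

### B.2 Theorem 1: (c) implies (b)

The argument combines the last-exit tree chain of Broder (1989) and Aldous (1990) with the move-to-front rule (see Hendricks, 1972). Let $f$ have the form (3), put $g=fD$, and fix $p\in\Theta$.

For a record $\rho_x$ and a word $w_x$, define the record $\rho_x*w_x$ as follows. Read $w_x$ backwards and then $\rho_x$ forwards, discard repeated letters, and stop at the first escape edge. Applying two words in succession is the same as applying their concatenation. We use $*$ state by state and set
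$$W(m,\rho)=\sum_{w\text{ table for }m}p^w\,c(\rho*w),\qquad m\in\mathbb N_0^{\mathbb S}.$$

**Step 1: The sum converges absolutely.** Let $z_x$ be one plus the expected time to termination from $x$, with $z=1$ on terminal states. The weights $\tilde p_e=p_ez_{e^+}/z_{e^-}$ sum to $1-1/z_x$ over $E_x$. By (5), $p^w=\tilde p^w\prod_xz_x^{m_x}$ for every table. Summing $\tilde p^w$ over all tuples of words gives $\prod_xz_x<\infty$.

**Step 2: If $m$ identifies $f$ and $\tau$ is a forest, then $W(m,\tau)=\mathbb E_p[f(\bar p)]$.** Fix $\mu\in\mathcal F(m)$. For $\eta>0$ define $p^{(\eta)}$ by giving $x\in A$ the row $(\mu_e/K_x)_{e\in E_x}$, and giving $x\notin A$ the row proportional to $(\mu_e)_{e\in E_x}+\eta\delta_{\tau_x}$. Then $p^{(\eta)}\in\Theta$.

Let $w$ be a uniform table with counts $\mu$. The distinct letters of a shuffled word first appear in the order of draws without replacement with weights $\mu_e$. To see this, shuffle by iid exponential labels. The smallest label of the letter $e$ is exponential with rate $\mu_e$.

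Hence the records $\tau_x*w_x$ are independent, and their laws are the limits of $q(p^{(\eta)})$ as $\eta\to0$. This includes words without an escape edge, which occur only outside $A$. For them the record ends in $\tau_x$. The tables with counts $\mu$ therefore contribute
$$M(\mu)\,p^\mu\lim_{\eta\to0}f(p^{(\eta)})D(p^{(\eta)})$$
to $W(m,\tau)$. As $m$ identifies $f$, the value $f(p^{(\eta)})$ does not depend on $\eta$.

If $\mu$ is not observable, the limit parameter has a closed set of states. Then $D(p^{(\eta)})\to0$ and the contribution vanishes. If $\mu$ is observable, then $f(p^{(\eta)})=f(\bar p)$. The rows outside $A$ follow $\tau$, so $D(p^{(\eta)})=\det(\mathbf I-\bar{\mathbf P}_A)$. Lemma 1 completes the step.

**Step 3: The expectation is the same under $m,2m,3m,\dots$** Let $m'\in\mathbb N_0^{\mathbb S}$ with $m'_x\ge1$. In every table for $m'$ the word $w_x$ is nonempty. Removing its first letter gives
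$$W(m',\rho)=\sum_{e\in E_x}p_e\,W(m'-\delta_x+\delta_{e^+},\,\rho*e).$$
Iterating this identity along a random path from $x$ yields a martingale. It takes finitely many values, so it is bounded. At termination we obtain
$$W(m',\rho)=\mathbb E_p\bigl[W(m'-\delta_x,\rho*w)\bigr],$$
where $w$ is the table of the path.

If $\rho$ is a forest, then so is $\rho*w$. Indeed, each visited state receives its last exit, which is an escape edge, and these edges lead to the terminal state. From an unvisited state the old edges lead to a visited or terminal state.

Running all paths of the design $m$ thus defines a Markov kernel $T$ on the finite set of forests, and
$$W(nm,\cdot)=T\,W((n-1)m,\cdot).$$
Average this identity over a stationary distribution of $T$. By Step 2, $\mathbb E_p[f(\bar p)]$ under $nm$ is the same for all $n\ge1$.

**Step 4: The limit.** Outside $B_n$, with $\eta$ small, the rows of $\bar p$ that are reachable under $p$ are close to those of $p$. The remaining rows can be replaced by those of $p$ without changing $f(\bar p)$. Since $f$ is continuous and $g$ is bounded, (6) shows that the common expectation is $f(p)$. ∎

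### B.3 Theorem 1: (a) implies (c)

For an ordering $\sigma$ of $\{1,\dots,d\}$ and $\lambda\in(0,\infty)^d$ let
$$Q_\sigma(\lambda)=\prod_{i=1}^d\frac{\lambda_{\sigma(i)}}{\lambda_{\sigma(i)}+\dots+\lambda_{\sigma(d)}}.$$
These ranking probabilities are nonnegative and sum to one.

We use one classical fact (Chevalley, 1955; Steinberg, 1964). The real polynomials $h$ in $d$ variables with $\sum_i\partial_i^jh=0$ for $j=1,\dots,d$ form a space of dimension $d!$. They are the harmonic polynomials of the symmetric group.

**Lemma 3.** *The functions $Q_\sigma$ are a basis of the analytic solutions on $(0,\infty)^d$ of*
$$\sum_{i=1}^d\lambda_i\,\partial_i^j\,u=0\qquad(j=1,2,\dots).\tag{7}$$

*Proof.* Let all $\lambda_i\ge2$ be integers and shuffle a word with $\lambda_i$ copies of the letter $i$. Then $Q_\sigma(\lambda)$ is the probability that the letters first appear in the order $\sigma$. The final letter is not a first appearance. Conditioning on it gives
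$$\sum_i\lambda_i\bigl(Q_\sigma(\lambda-\delta_i)-Q_\sigma(\lambda)\bigr)=0.$$
A rational function that vanishes at all these integer points is zero. Replace $\lambda$ by $\lambda/\varepsilon$, use that $Q_\sigma$ is homogeneous of degree zero, and expand in $\varepsilon$. This proves (7) for $Q_\sigma$.

Along $\lambda_{\sigma(i)}=\eta^i$, $\eta\to0$, the function $Q_\sigma$ tends to one and all others tend to zero. So the $Q_\sigma$ are linearly independent.

Now let $u\ne0$ be a solution, and let $h$ be the homogeneous term of lowest degree in its Taylor series at $(1,\dots,1)$. The terms of degree $\deg h-j$ in (7) give $\sum_i\partial_i^jh=0$. Thus the solutions vanishing to order $l$, modulo those vanishing to higher order, embed into the harmonic polynomials of degree $l$. Summing over $l$ bounds the dimension of the solution space by $d!$. ∎

Assume (a), with $t_0\ge1$. Put $g=fD$, and extend $g$ to unnormalized rows by normalizing each row.

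**Step 1: A deletion identity.** If $\min_xm_x\ge t_0$, every flow is observable with $A=\mathbb S$. Lemma 1 gives the absolutely convergent expansion
$$f(p)=\sum_{\mu\in\mathcal F(m)}M(\mu)\,g(\mu)\,p^\mu .\tag{8}$$
By Lemma 2, $f$ and $g$ are continuous on $\Theta$ and analytic at interior points.

Let $\min_xm_x>t_0$ and fix a state $x$. In the identity $f(p)=\sum_{e\in E_x}p_ef(p)$, expand the left side with the design $m$. Expand the term $e$ on the right with the design $m-\delta_x+\delta_{e^+}$. Both sides become series over $\mathcal F(m)$, so their coefficients agree by Lemma 2. Since $M(\mu-\delta_e)=M(\mu)\mu_e/K_x$,
$$g(\mu)=\sum_{e\in E_x:\,\mu_e>0}\frac{\mu_e}{K_x}\,g(\mu-\delta_e)\qquad(\mu\in\mathcal F(m)).\tag{9}$$

**Step 2: Differential equations.** Let $p$ be interior and rational. Let $\nu_y$ be the expected number of visits of $y$ when one path starts in each state. These numbers are rational. For infinitely many integers $t$, the vector $\mu_e=t\nu_{e^-}p_e$ is therefore a flow for $m=(t,\dots,t)$. Equation (9) becomes
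$$g(p)=\sum_{e\in E_x}p_e\,g(p-\varepsilon\delta_e),\qquad\varepsilon=\frac1{t\nu_x}.$$
Both sides are analytic in $\varepsilon$ near zero, so they agree for all small $\varepsilon$. Hence $\sum_{e\in E_x}p_e\partial_e^jg=0$ for all $j\ge1$. By density and homogeneity this holds for all positive weights.

Fix interior values of the other rows. By Lemma 3, $g=\sum_\sigma c_\sigma Q_\sigma$ as a function of row $x$, where $\sigma$ runs over the orderings of $E_x$.

**Step 3: Only the record matters.** Every ordering $\sigma$ begins with a unique record $\rho$. Let $l$ be its length. Give $\sigma(i)$ the weight $\eta^i$ for $i\le l$ and the weight $\zeta^i$ for $i>l$. If first $\zeta\to0$ and then $\eta\to0$, we have $Q_\sigma\to1$ and so $g\to c_\sigma$.

The parameter reached at $\zeta=0$ lies in $\Theta$, because row $x$ gives mass to an escape edge and the other rows are interior. This parameter depends on $\sigma$ only through $\rho$. By continuity of $g$ on $\Theta$, the same is true of $c_\sigma$. The $Q_\sigma$ with a given initial record $\rho$ sum to $q_\rho$. So $g$, as a function of row $x$, lies in the span of the $q_\rho$.

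**Step 4: All rows together.** The coefficients of an element of this finite-dimensional span are fixed linear combinations of its values at finitely many interior points. Each coefficient therefore has the same property as $g$ in the remaining rows. Expanding one row after another gives (3) at interior points, and continuity extends it to $\Theta$. ∎

The implication from (b) to (a) is immediate. It remains to prove uniqueness. Given a tuple $\rho$, extend each record to an ordering and give its $i$th edge the weight $\eta^i$. For the resulting parameter $p^{(\eta)}$,
$$c(\rho)=\lim_{\eta\to0}f(p^{(\eta)})D(p^{(\eta)}).\tag{10}$$
So the coefficients are unique. Counting the records gives the dimension and completes the proof of Theorem 1.

*Proof of Corollary 2.* Let $f$ be bounded and exact. In (10), $p^{(\eta)}$ tends to the vertex given by the first edges of the records. If these edges contain a cycle, then $D\to0$ and $c(\rho)=0$. Otherwise they form a forest $\tau$. Its edges are escape edges, so $\rho=\tau$ and $c(\rho)=f(\tau)$. The converse follows from Corollary 1. ∎

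### B.4 Theorem 2

The first step is an expansion of Voronovskaya type. The second adapts the parabola argument of Bajšanski and Bojanić (1964). The additional difficulty is that the weights $1/\nu_x$ degenerate at the boundary of $\Delta$.

**Step 1: The expansion.** Let $\mathbf G=(\mathbf I-\mathbf P)^{-1}$, with $G_{yx}=0$ for terminal $y$. For $e,e'\in E_x$ put $C_{ee'}=p_e(\delta_{ee'}-p_{e'})$.

Under the design $m$, the variable $Z_e=\mu_e-p_eK_x$ is a sum of martingale increments, one for each visit of $x$. Hence $\mathbb E[Z_e]=0$ and $\mathbb E[Z_eZ_{e'}]=\nu_xC_{ee'}$, and variables from different rows are uncorrelated. An increment is correlated only with the later visits of $x$ on its own path. The Markov property and the identity $\partial_{e'}\log D=-G_{e'^+x}$ give
$$\mathbb E[Z_eK_x]=\nu_x\sum_{e'\in E_x}C_{ee'}G_{e'^+x}=-\nu_x\sum_{e'\in E_x}C_{ee'}\,\partial_{e'}\log D.$$

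Under $nm$, the error $\bar p_e-p_e$ is the ratio of the averages of $n$ iid copies of $Z_e$ and $K_x$. Outside $B_n$ we expand to second order in these averages. By (6) the event $B_n$ is negligible. Up to $o(1/n)$, the error has mean
$$-\frac{\mathbb E[Z_eK_x]}{n\nu_x^2}=\frac1{n\nu_x}\sum_{e'\in E_x}C_{ee'}\,\partial_{e'}\log D .$$
Its covariance is $C_{ee'}/(n\nu_x)$ within rows and zero between rows, to the same order. Therefore
$$\beta=\sum_x\frac1{\nu_x}\Bigl(\frac12\mathcal L_xf+\sum_{e,e'\in E_x}C_{ee'}\,\partial_ef\;\partial_{e'}\log D\Bigr).$$
Since $\mathcal L_xD=0$, the product rule turns this into (4). For small $\eta$ the event $\{K_s=0\}$ is contained in $B_n$. So conditioning on its complement does not change the expansion.

**Step 2: Rigidity.** If $g$ is row-affine, then $\mathcal L_xg=0$ for all $x$. Conversely, assume that
$$\sum_x\frac{\mathcal L_xg}{\nu_x}=0\quad\text{at all interior points.}\tag{11}$$
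Subtract from $g$ the row-affine function that agrees with it at the vertices of $\Delta$. This preserves (11). Suppose that the remainder, again called $g$, is not zero. After a change of sign its maximum on $\Delta$ is positive.

For small $\kappa>0$, the function $g+\kappa\sum_ep_e^2$ attains its maximum at a point $p^*$ that is not a vertex. At $p^*$ the operator $\mathcal L_x$ differentiates only along the face that contains $p^*$ in its relative interior. Hence
$$\mathcal L_xg(p^*)\le-2\kappa\sum_{e\in E_x}p^*_e(1-p^*_e)<0\tag{12}$$
for every non-deterministic row $x$ of $p^*$.

Let $x_1$ be such a row, and let $R=\{x_1,\dots,x_l\}$ be the states reachable from it in the graph, listed by distance from $x_1$. Continue the list with the remaining states, ordered by distance from the starting states. Put $\eta_j=\varepsilon^{2^j}$. Define an interior parameter $p$ by mixing row $x_j$ of $p^*$ with the uniform row, using weight $\eta_j$ for the latter. Then $p\to p^*$ as $\varepsilon\to0$.

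Below, $C$ denotes constants independent of $\varepsilon$. We use that $\nu_{e^+}\ge\nu_{e^-}p_e$ whenever $e^+\in\mathbb S$.

- If $x_k\in R$, a shortest path from $x_1$ gives $\nu_{x_k}\ge C^{-1}\nu_{x_1}\prod_{j<k}\eta_j$.
- If $x_k\notin R$, a shortest path from the starting states avoids $R$ and gives $\nu_{x_k}\ge C^{-1}\prod_{l<j<k}\eta_j$. A simple terminating path from $x_1$ gives $\nu_{x_1}\le C/\prod_{j\le l}\eta_j$.

In both cases
$$\eta_k\,\frac{\nu_{x_1}}{\nu_{x_k}}\le\frac{C\eta_k}{\prod_{j<k}\eta_j}=C\varepsilon^2 .$$

Multiply (11) by $\nu_{x_1}$. If row $x_k$ of $p^*$ is deterministic, then $|\mathcal L_{x_k}g(p)|\le C\eta_k$, so its term tends to zero. By (12), all other terms are negative for small $\varepsilon$, and the term of $x_1$ tends to $\mathcal L_{x_1}g(p^*)<0$. This contradicts (11). ∎

### B.5 Corollary 3

For $\gamma<1$ the value $V_s$ is rational and has no pole on $\Delta$, so Theorem 2 applies. We show that $V_sD$ is row-affine if and only if Criterion 1 holds. The second assertion of the corollary then follows, because $\beta$ is rational.

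**The criterion holds.** The states on cycles that are reachable from $s$ have constant values. Expanding $V_s$ along paths up to the first such state, or up to termination, gives a row-affine function of the rows of states that lie on no cycle. The determinant $D$ factors over the strongly connected components and does not involve these rows. So $V_sD$ is row-affine and $V_s$ is exact.

We next treat the conditioning. If $s$ lies on a cycle, $V_s$ is constant and there is nothing to prove. Otherwise let $R$ be the set of states reachable from $s$, and condition on where the paths enter $R$. This gives a design for the MRP on $R$ with $K_s$ starts in $s$. It identifies $V_s$ when $K_s\ge1$. Hence LSTD is conditionally unbiased, and it is the MVU by completeness.

**$V_sD$ is row-affine.** Let $U$ be a strongly connected component that contains a cycle and is reachable from $s$. Choose $z\in U$ with an edge leaving $U$, and fix interior values for all other rows.

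For $e\in E_z$, consider the process from taking $e$ until it returns to $z$ or terminates. Let $y_e$ be its expected discounted reward and $\theta'_e$ its return probability. Let $\theta_e$ be the expected discount factor at the return, counted as zero on termination. As functions of row $z$,
$$V_z=\frac{\sum_ep_ey_e}{\sum_ep_e(1-\theta_e)},\qquad D=\kappa\sum_ep_e(1-\theta'_e),\qquad V_s=\kappa_0+\kappa_1V_z,$$
with constants $\kappa,\kappa_1>0$ and $\kappa_0$. So $V_zD$ is affine in row $z$.

An edge $e_0$ leaving $U$ has $\theta_{e_0}=\theta'_{e_0}=0$. An edge $e_1$ staying in $U$ has $0<\theta_{e_1}<\theta'_{e_1}$. Both kinds occur in $E_z$. On the segment between these two edges,
$$V_zD=\kappa\,\frac{\bigl((1-t)y_{e_0}+ty_{e_1}\bigr)(1-t\theta'_{e_1})}{1-t\theta_{e_1}}.$$
This is affine in $t$ only if the pole at $1/\theta_{e_1}$ cancels, that is, if $y_{e_0}=y_{e_1}/(1-\theta_{e_1})$. As this holds for every such pair, all ratios $y_e/(1-\theta_e)$ coincide. Therefore
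$$V_z=y_{e_0}=r_{e_0}+\gamma V_{e_0^+}.$$
By continuity the identity holds on all of $\Delta$, so $V_z$ does not depend on the rows of $U$. Choose these rows to follow a cycle through $z$ forever. Then $V_z$ does not depend on the other rows either. Thus $V_z$ is constant.

Now take an interior $p$ and a state $x$ reachable from $z$. Moving mass from $e'$ to $e$ in row $x$ changes $V_z$ at the rate
$$(\mathbf I-\gamma\mathbf P)^{-1}_{zx}\,\bigl(r_e+\gamma V_{e^+}-r_{e'}-\gamma V_{e'^+}\bigr).$$
The first factor is positive and the rate is zero. By the Bellman equation, $r_e+\gamma V_{e^+}=V_x$ for all $e\in E_x$. Telescoping shows that every terminating path from $x$ has return $V_x$. This covers all states of $U$ and proves the criterion. ∎

## C Counterexample

We show that smoothness cannot be dropped from the conclusion of Section 3.3. It also follows that condition (a) of Theorem 1 cannot be restricted to the multiples of an arbitrary single design.

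Take two states. State 1 moves to state 2 with probability $u$ and otherwise terminates. State 2 moves to state 1 with probability $v$ and otherwise terminates. There are no return edges, and $D=1-uv$.

Start all $n$ paths in state 1. The number of round trips of a path is independent of the state from which it terminates. Its mean is $uv/(1-uv)$, and the probability of terminating from state 1 is $(1-u)/(1-uv)$.

If $L$ round trips are observed in total, then $\bar u\bar v=L/(n+L)$. The ML estimates of the two quantities are therefore $L/n$ and the fraction of paths that terminate from state 1. These are independent and unbiased. Hence ML is unbiased, for every $n$, for the product
$$f=\frac{uv(1-u)}{(1-uv)^2}.$$
However, $fD=uv(1-u)/(1-uv)$ is not row-affine. By Theorem 1 and Corollary 1, ML is biased for $f$ under some design that starts paths in both states. The numerator $fD$ has no continuous extension to $u=v=1$.

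## References

- Aldous, D. (1990). The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM J. Discrete Math.* 3.
- Bajšanski, B., Bojanić, R. (1964). A note on approximation by Bernstein polynomials. *Bull. Amer. Math. Soc.* 70.
- Bradtke, S., Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.
- Broder, A. (1989). Generating random spanning trees. *FOCS*.
- Cheikhi, D., Russo, D. (2023). On the statistical benefits of temporal difference learning. arXiv:2301.13289.
- Cheney, E. W., Sharma, A. (1964). Bernstein power series. *Canad. J. Math.* 16.
- Chevalley, C. (1955). Invariants of finite groups generated by reflections. *Amer. J. Math.* 77.
- Gavrilopoulos, G., Trevezas, S., Votsi, I. (2026). Matrix asymptotic calculus for plug-in maximum likelihood estimators in finite Markov chains. arXiv:2607.17161.
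- Grünewälder, S., Obermayer, K. (2009). The optimal unbiased value estimator and its relation to LSTD, TD and MC. arXiv:0908.3458.
- Hendricks, W. J. (1972). The stationary distribution of an interesting Markov chain. *J. Appl. Probab.* 9.
- Kelisky, R., Rivlin, T. (1967). Iterates of Bernstein polynomials. *Pacific J. Math.* 21.
- Luce, R. D. (1959). *Individual Choice Behavior*. Wiley.
- Mannor, S., Simester, D., Sun, P., Tsitsiklis, J. (2007). Bias and variance approximation in value function estimates. *Management Science* 53.
- Plackett, R. (1975). The analysis of permutations. *Applied Statistics* 24.
- Singh, S., Sutton, R. (1996). Reinforcement learning with replacing eligibility traces. *Machine Learning* 22.
- Steinberg, R. (1964). Differential equations invariant under finite reflection groups. *Trans. Amer. Math. Soc.* 112.
- van Aardenne-Ehrenfest, T., de Bruijn, N. G. (1951). Circuits and trees in oriented linear graphs. *Simon Stevin* 28.
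- Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *J. Roy. Statist. Soc. B* 17.
- Wilson, D. (1996). Generating random spanning trees more quickly than the cover time. *STOC*.
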